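# A Short Convergence Proof for Optimal Transport with Order Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal transport with order constraints asks for the cheapest coupling of two measures in which $k$ chosen entries are the largest, in a prescribed order. Lim, Wynter and Lim solve this problem by ADMM. They obtain $O(1/t)$ bounds on cost error and infeasibility, and a running time of $O(\|D\|_\infty/\delta\cdot mn\log mn)$ for cost error $\delta$. We give a short, self-contained proof of these results, with the same constants. Both convergence bounds come from one telescoping inequality. The projection onto the order constraints is verified without Lagrange multipliers.

## 1. Introduction

Optimal transport (OT) measures how far apart two distributions are by the least cost of moving one onto the other. Lim, Wynter & Lim (2022), hereafter LWL, added order constraints (OC) so that selected matches must dominate the transport plan. Their main theoretical result is a convergence and running-time guarantee for the alternating direction method of multipliers (ADMM) on this problem.

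That guarantee rests on two long arguments. The convergence theorem, their Theorem 3.3, is imported from the general analysis of proximal ADMM in Beck (2017, Thm. 15.4). The projection routine, called ePAVA, is verified by five lemmas and an induction that follows three families of multipliers through seven groups of optimality conditions.

This paper makes three contributions: (1) we prove the convergence theorem, for every penalty and starting point, by using the projection inequality twice and completing squares; (2) we show that ePAVA is ordinary pooling of adjacent violators with one loss function changed, so that an exchange argument proves it correct; and (3) we deduce the running time with an explicit iteration count. The only outside facts used are the projection inequality and linear programming duality.

Section 2 states the problem and these two facts. Section 3 gives contributions (1) and (3), and its five statements carry the same numbers as their counterparts in LWL. The Appendix verifies the projections, which is contribution (2).

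**Related Work.** The $O(1/t)$ rate of ADMM is due to He & Yuan (2012) and Wang & Banerjee (2012). The potential we use is the standard one from those analyses, and Theorem 1 of the latter already gives a cost bound that does not involve the dual optimum.

The simplest earlier proof we know is that of Lu & Yang (2023), which covers general ADMM in three stages. It rewrites the updates as a subgradient inclusion with a $3\times3$ block matrix. It then bounds the Lagrangian gap against every comparison multiplier, in the seminorm of that matrix. Finally, it refers to Beck (2017, Thm. 3.60) to separate cost from infeasibility. Our proof needs no inclusion, comparison multiplier or separation step, because the last term of the telescoping sum already controls infeasibility. Reading infeasibility from the size of the dual iterate is an idea we take from work on other dual methods (Nedić & Ozdaglar, 2009; Yu & Neely, 2017).

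The pool adjacent violators algorithm (PAVA) and the exchange argument for it are classical (Ayer et al., 1955; Barlow et al., 1972). Best et al. (2000) treat separable convex losses, and Brümmer & du Preez (2013) give a multiplier-free proof for proper scoring rules. Minimizing out the leaves of an order, as we do, is the first step of dynamic programming on trees (Agarwal et al., 2010). A different $O(mn\log mn)$ projector follows by combining Pardalos & Xue (1999) with Németh & Németh (2012), but this does not verify ePAVA. The formula for projecting onto prescribed marginals goes back to Romero (1990); see also Bauschke et al. (2021).

## 2. Optimal Transport with Order Constraints

**Notation.** We write $[k]=\{1,\dots,k\}$ and $c_+=\max(c,0)$, and $\mathbf 1$ is an all-ones vector. On $\mathbb R^{m\times n}$ we use the inner product $\langle X,Y\rangle=\operatorname{tr}(X^TY)$ and its norm $\|\cdot\|$. The largest absolute entry of $D$ is $\|D\|_\infty$. Running times count arithmetic operations and comparisons.

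Let $\hat W=\operatorname{Proj}_{\mathcal C}(W)$ be the point of a nonempty closed convex set $\mathcal C$ nearest to $W$. The *projection inequality* says that, for all $\Pi\in\mathcal C$,

$$\langle W-\hat W,\hat W-\Pi\rangle\ge0,\quad\text{equivalently}\quad \|W-\Pi\|^2\ge\|\hat W-\Pi\|^2+\|W-\hat W\|^2.\tag{1}$$

**Formulation.** Fix probability vectors $a\in\mathbb R^m$ and $b\in\mathbb R^n$, costs $D\in\mathbb R^{m\times n}$, and distinct positions $i_1j_1,\dots,i_kj_k$, where $1\le k\le mn$. Let $V$ be the set of all other positions. Define

$$\mathcal C_1=\{X: X\mathbf 1=a,\ X^T\mathbf 1=b\},$$

$$\mathcal C_2=\{X\ge0:\ X_{i_kj_k}\ge\dots\ge X_{i_1j_1},\ \text{ and } X_{i_1j_1}\ge X_{pq}\text{ for all }pq\in V\}.$$

The OT with OC problem is

$$f^*=\min_{\Pi\in\mathcal C_1\cap\mathcal C_2}f(\Pi),\qquad f(\Pi)=\langle D,\Pi\rangle.\tag{2}$$

**Feasibility and Duality.** Like LWL, we assume $\mathcal C_1\cap\mathcal C_2\neq\emptyset$. This set is compact, so (2) has a minimizer $\Pi^*$. The dual function is

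$$d(Y)=\inf_{X\in\mathcal C_1,\,Z\in\mathcal C_2}\ f(X)+\langle Y,X-Z\rangle .$$

Both sets are polyhedra. By linear programming duality (Bertsekas, 1999, Sec. 5.2), $d$ attains its maximum, and every maximizer $Y^*$ has $d(Y^*)=f^*$.

## 3. Solving OT with Order Constraints by ADMM

The method of LWL alternates between the two projections.

> **Algorithm 1.** ADMM for OT with OC
>
> **Require:** costs $D$, penalty $\rho>0$, initial $Z_0,M_0$.
>
> 1. **for** $t=0,1,2,\dots$ **do**
> 2. $\quad X_{t+1}=\operatorname{Proj}_{\mathcal C_1}(Z_t-M_t-D/\rho)$
> 3. $\quad Z_{t+1}=\operatorname{Proj}_{\mathcal C_2}(X_{t+1}+M_t)$
> 4. $\quad M_{t+1}=M_t+X_{t+1}-Z_{t+1}$

LWL print $X_t-Z_t$ in Line 4. We use the standard update, to which the theorem they quote applies.

The next two propositions say how to carry out Lines 2 and 3. They are proved in the Appendix and are needed only for the running time.

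**Proposition 3.1 (Projection onto $\mathcal C_1$).** *Given $X$, let $a'=a-X\mathbf 1$, $b'=b-X^T\mathbf 1$ and $\sigma=1-\sum_{ij}X_{ij}$. Then $\hat X=\operatorname{Proj}_{\mathcal C_1}(X)$ has entries*

$$\hat X_{ij}=X_{ij}+\frac{a'_i}{n}+\frac{b'_j}{m}-\frac{\sigma}{mn}.\tag{3}$$

This is the Kronecker formula in the appendix of LWL, written entrywise using $\frac1{n(m+n)}+\frac1{m(m+n)}=\frac1{mn}$.

To project $X$ onto $\mathcal C_2$, write $x_\ell=X_{i_\ell j_\ell}$, and let $\Delta_{p\ell}$ be the mean of $x_p,\dots,x_\ell$. Sort the entries of $X$ on $V$ as $u_1\ge\dots\ge u_{mn-k}$. For $\eta\in\mathbb R$, let $r(\eta)$ be the position that $x_1-\eta$ takes when inserted into this list, with ties broken arbitrarily. The threshold function $T$ of LWL is defined by

$$\tau(s,\eta)=\frac{x_1-\eta+u_1+\dots+u_s}{s+1},$$

$$t(\eta)+1=\min\Big(\{s:\ 1\le s<r(\eta),\ \tau(s,\eta)>u_s\}\cup\{r(\eta)\}\Big),$$

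$$T(\eta)=\tau(t(\eta),\eta)_+ .$$

A *block* is a set of consecutive indices in $[k]$. ePAVA keeps an ordered list of blocks, each with a value.

> **Algorithm 2.** ePAVA
>
> 1. Set $\tilde\eta=0$. Start with the block $\{1\}$, of value $T(0)$.
> 2. **for** $\ell=2,\dots,k$ **do**
> 3. $\quad$ Append the block $\{\ell\}$, of value $x_\ell$.
> 4. $\quad$ **while** the list ends in two blocks $A,B$ with $\mathrm{val}[A]\ge\mathrm{val}[B]$ **do**
> 5. $\qquad$ Replace them by $A\cup B=\{p,\dots,\ell\}$.
> 6. $\qquad$ If $p=1$, solve $T(\tilde\eta)=\Delta_{2\ell}+\tilde\eta/(\ell-1)$ for $\tilde\eta\ge0$, and give the new block the value $T(\tilde\eta)$.
> 7. $\qquad$ If $p>1$, give it the value $\Delta_{p\ell}$.
> 8. Return the blocks, their values and $\tilde\eta$.

This is Algorithm 2 of LWL with three small slips repaired: $\tilde\eta$ is initialized, the loop stops at $k$, and the mean in Line 7 starts at the left end of $A$.

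**Proposition 3.2 (Projection onto $\mathcal C_2$).** *For every $X$, each execution of Line 6 has a unique solution, and ePAVA terminates. Its output determines $\hat X=\operatorname{Proj}_{\mathcal C_2}(X)$ as follows.*

*(i) On $V$, the entry $u_s$ becomes $T(\tilde\eta)$ if $s\le t(\tilde\eta)$, and $(u_s)_+$ otherwise.*

*(ii) For each returned block $B$, we have $\hat X_{i_\ell j_\ell}=\mathrm{val}[B]$ if and only if $\ell\in B$.*

**Convergence Analysis.** Let $\bar X_t$ be the mean of $X_1,\dots,X_{t+1}$, and let $\bar Z_t$ be the mean of $Z_1,\dots,Z_{t+1}$.

**Theorem 3.3 (Convergence of Algorithm 1).** *Let $\rho>0$, $Z_0$ and $M_0$ be arbitrary. Suppose that*

$$c_2\ge2\|Y^*\|,\qquad c_1\ge\|Z_0-\Pi^*\|^2+(\|M_0\|+c_2/\rho)^2 .$$

*Then, for all $t\ge0$,*

$$f(\bar X_t)-f^*\le\frac{\rho c_1}{2(t+1)},\qquad \|\bar X_t-\bar Z_t\|\le\frac{\rho c_1}{c_2(t+1)},$$

*where the second bound is void if $c_2=0$.*

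*Proof.* Put $\xi=X_{t+1}-\Pi^*$, $\zeta_t=Z_t-\Pi^*$ and $E_t=\|\zeta_t\|^2+\|M_t\|^2$. The first form of (1), applied to Line 2, gives

$$\tfrac2\rho\big(f(X_{t+1})-f^*\big)\le2\langle\zeta_t-M_t-\xi,\ \xi\rangle=E_t-\|\xi+M_t\|^2-\|\xi-\zeta_t\|^2 .$$

Line 3 projects $X_{t+1}+M_t$ to $Z_{t+1}$, with remainder $M_{t+1}$. The second form of (1) therefore gives $\|\xi+M_t\|^2\ge E_{t+1}$. So the right side above is at most $E_t-E_{t+1}$. Summing over rounds $0,\dots,t$,

$$G:=\tfrac{2(t+1)}\rho\big(f(\bar X_t)-f^*\big)\le E_0-\|M_{t+1}\|^2.\tag{4}$$

Since $E_0\le c_1$, the first bound follows.

Let $R=(t+1)(\bar X_t-\bar Z_t)$ and $\gamma=c_2/\rho$. Because $\bar X_t\in\mathcal C_1$ and $\bar Z_t\in\mathcal C_2$, we have $f^*=d(Y^*)\le f(\bar X_t)+\langle Y^*,\bar X_t-\bar Z_t\rangle$. Hence $G\ge-\gamma\|R\|$. Line 4 gives $M_{t+1}=M_0+R$, and substituting this into (4) yields

$$\gamma\|R\|\le G+2\gamma\|R\|\le\|\zeta_0\|^2+2(\|M_0\|+\gamma)\|R\|-\|R\|^2\le\|\zeta_0\|^2+(\|M_0\|+\gamma)^2\le c_1 .$$

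This is the second bound. ∎

**Proposition 3.4 (Iteration complexity).** *If $Z_0=M_0=0$, then for every $\rho>0$,*

$$f(\bar X_t)-f^*\le\frac{\rho}{2(t+1)}.$$

*In particular, with $\rho=\kappa\|D\|_\infty>0$, the cost error is at most $\delta$ after $\lceil\kappa\|D\|_\infty/(2\delta)\rceil$ rounds.*

*Proof.* The entries of $\Pi^*$ are nonnegative and sum to $1$, so $E_0=\|\Pi^*\|^2\le1$. Apply (4). ∎

LWL obtain their $O(\|D\|_\infty/\delta)$ count with the penalty $\rho=c_2$. That corresponds to $\kappa=2c$, where $c$ is an unspecified bound on the dual optima of all normalized costs. Proposition 3.4 covers this choice. It also allows $\kappa=1$, which needs no knowledge of the dual.

**Proposition 3.5.** *Each round of Algorithm 1 can be carried out in $O(mn\log mn)$ time.*

*Proof.* Lines 2 and 4 of Algorithm 1 take $O(mn)$ time, by (3). For ePAVA, sort the $u_s$ once, and store the prefix sums of the $u_s$ and of the $x_\ell$. There are at most $k-1$ merges, and each mean $\Delta_{p\ell}$ costs $O(1)$.

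Step 2 in the Appendix shows that the value $v$ assigned in Line 6 minimizes, over $\theta\ge0$, a convex function with derivative

$$\ell\theta-(x_1+\dots+x_\ell)-\sum_s(u_s-\theta)_+ .$$

This derivative is increasing and piecewise linear, and the prefix sums evaluate it at any breakpoint $u_s$ in $O(1)$ time. Binary search therefore finds its zero in $O(\log mn)$ time. Then $v$ is the positive part of that zero, and $\tilde\eta=(\ell-1)(v-\Delta_{2\ell})$. Computing $T(0)$ and writing the output take $O(mn)$ time. ∎

Propositions 3.4 and 3.5 together give the running time $O(\|D\|_\infty/\delta\cdot mn\log mn)$. The approximation has the same meaning as in LWL. The matrix $\bar X_t$ has exact marginals and cost at most $f^*+\delta$, but it need not lie in $\mathcal C_2$. Theorem 3.3 bounds its distance from $\mathcal C_2$, and that bound does depend on $\|Y^*\|$.

## 4. Conclusions

Both convergence bounds and the iteration count for OT with order constraints follow from inequality (4). Its proof uses only that the two constraint sets are closed and convex. The same analysis therefore applies to other polyhedral constraints on a transport plan. The order constraints themselves matter only in the cost of a round, where they reduce to pooling along a chain of length $k$.

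## References

Agarwal, P. K., Phillips, J. M., and Sadri, B. Lipschitz unimodal and isotonic regression on paths and trees. In *LATIN*, 2010. arXiv:0912.5182.

Ayer, M., Brunk, H. D., Ewing, G. M., Reid, W. T., and Silverman, E. An empirical distribution function for sampling with incomplete information. *Ann. Math. Statist.*, 26:641–647, 1955.

Barlow, R. E., Bartholomew, D. J., Bremner, J. M., and Brunk, H. D. *Statistical Inference under Order Restrictions*. Wiley, 1972.

Bauschke, H. H., Singh, S., and Wang, X. Projecting onto rectangular matrices with prescribed row and column sums. arXiv:2105.12222, 2021.

Beck, A. *First-Order Methods in Optimization*. SIAM, 2017.

Bertsekas, D. P. *Nonlinear Programming*, 2nd edition. Athena Scientific, 1999.

Best, M. J., Chakravarti, N., and Ubhaya, V. A. Minimizing separable convex functions subject to simple chain constraints. *SIAM J. Optim.*, 10(3):658–672, 2000.

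Brümmer, N. and du Preez, J. The PAV algorithm optimizes binary proper scoring rules. arXiv:1304.2331, 2013.

He, B. and Yuan, X. On the $O(1/n)$ convergence rate of the Douglas–Rachford alternating direction method. *SIAM J. Numer. Anal.*, 50(2):700–709, 2012.

Lim, F., Wynter, L., and Lim, S. H. Order constraints in optimal transport. In *ICML*, 2022. arXiv:2110.07275.

Lu, H. and Yang, J. On a unified and simplified proof for the ergodic convergence rates of PPM, PDHG and ADMM. arXiv:2305.02165, 2023.

Nedić, A. and Ozdaglar, A. Approximate primal solutions and rate analysis for dual subgradient methods. *SIAM J. Optim.*, 19(4):1757–1780, 2009.

Németh, A. B. and Németh, S. Z. How to project onto the monotone nonnegative cone using Pool Adjacent Violators type algorithms. arXiv:1201.2343, 2012.

Pardalos, P. M. and Xue, G. Algorithms for a class of isotonic regression problems. *Algorithmica*, 23:211–222, 1999.

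Romero, D. Easy transportation-like problems on $K$-dimensional arrays. *J. Optim. Theory Appl.*, 66:137–147, 1990.

Wang, H. and Banerjee, A. Online alternating direction method. In *ICML*, 2012. arXiv:1206.6448.

Yu, H. and Neely, M. J. A simple parallel algorithm with an $O(1/t)$ convergence rate for general convex programs. *SIAM J. Optim.*, 27(2), 2017. arXiv:1512.08370.

## Appendix

## A. Proofs for the Projections

We treat $\mathcal C_2$ first and $\mathcal C_1$ second. Define the differentiable, strictly convex losses

$$h_1(\theta)=\tfrac12(\theta-x_1)^2+\tfrac12\sum_s(u_s-\theta)_+^2,\qquad h_\ell(\theta)=\tfrac12(\theta-x_\ell)^2\quad(2\le\ell\le k).$$

**Lemma A.1.** *Let $\eta\in\mathbb R$, $t=t(\eta)$ and $\tau=\tau(t,\eta)$. Then $u_s\ge\tau$ for $s\le t$, and $u_s\le\tau$ for $s>t$. Moreover, $T(\eta)$ minimizes $h_1(\theta)+\eta\theta$ over $\theta\ge0$, and $T$ is nonincreasing.*

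*Proof.* If $t\ge1$, the minimality in the definition of $t$ gives $u_t\ge\tau$.

If $t+1<r(\eta)$, then $\tau(t+1,\eta)$ exceeds $u_{t+1}$ and is a weighted mean of $\tau$ and $u_{t+1}$. Hence $\tau>u_{t+1}$. If $t+1=r(\eta)$, then $\tau$ is a mean of numbers that are at least $x_1-\eta$, and $x_1-\eta\ge u_s$ for $s>t$. This proves the first claim.

It follows that

$$h_1'(\tau)=\tau-x_1-\sum_{s\le t}(u_s-\tau)=-\eta .$$

So $\tau$ minimizes $h_1(\theta)+\eta\theta$ over $\mathbb R$, and $\tau_+$ minimizes it over $\theta\ge0$. Since $h_1'$ is increasing, $\tau$ decreases as $\eta$ grows. ∎

**Proof of Proposition 3.2.**

*Step 1: eliminate $V$.* Fix the values $0\le y_1\le\dots\le y_k$ at the $k$ chosen positions. Each entry on $V$ is then restricted only to $[0,y_1]$. The point of this interval nearest to $u_s$ is

$$\min(u_s,y_1)_+,\tag{5}$$

at squared distance $(u_s-y_1)_+^2+(-u_s)_+^2$. The last term does not depend on $y$. Hence the entries $\hat y_\ell=\hat X_{i_\ell j_\ell}$ of the projection form the unique solution of

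$$\min\ \sum_{\ell=1}^kh_\ell(y_\ell)\quad\text{subject to}\quad0\le y_1\le\dots\le y_k.\tag{6}$$

For a block $B$, put $H_B=\sum_{\ell\in B}h_\ell$. Let $v_B$ be its minimizer, taken over $\theta\ge0$ if $1\in B$ and over $\mathbb R$ otherwise.

*Step 2: every block $B$ receives the value $v_B$.* If $1\notin B$, both are the mean of the $x_\ell$ over $B$. If $B=\{1\}$, use Lemma A.1 with $\eta=0$.

Now let $B=[\ell]$ with $\ell\ge2$, and let $\theta$ and $\eta$ be related by $\theta=\Delta_{2\ell}+\eta/(\ell-1)$. Then $H_B'(\theta)=h_1'(\theta)+\eta$. Thus the convex functions $H_B(y)$ and $h_1(y)+\eta y$ have the same derivative at $\theta$, so $\theta$ minimizes one over $y\ge0$ exactly when it minimizes the other. By Lemma A.1, $\theta=v_B$ if and only if $\theta=T(\eta)$. The equation in Line 6 therefore has exactly one real solution, and that solution yields the value $v_B$.

The solution is also nonnegative. By induction the earlier values of $\tilde\eta$ are nonnegative, so the earlier values of the first block are at most $T(0)$. The blocks it has absorbed, including the current one, therefore have means at most $T(0)$. They partition $\{2,\dots,\ell\}$, so $\Delta_{2\ell}\le T(0)$. Any $\eta<0$ then has $T(\eta)\ge T(0)>\Delta_{2\ell}+\eta/(\ell-1)$, and is not a solution.

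*Step 3: $\hat y$ is constant on every block.* This is clear for singletons. Suppose that $A$ and $B$ are merged, so that $v_A\ge v_B$. By induction, $\hat y$ equals some $\alpha$ on $A$ and some $\beta\ge\alpha$ on $B$. If $\alpha<\beta$, then $\alpha<v_A$ or $\beta>v_B$. Raise $\alpha$ slightly in the first case, or lower $\beta$ slightly in the second. This keeps the constraints of (6) and lowers its objective, a contradiction. Hence $\alpha=\beta$.

*Step 4: read off the projection.* ePAVA stops after at most $k-1$ merges. Its final values are strictly increasing, and the first is $T(\tilde\eta)\ge0$. The vector equal to $v_B$ on each returned block $B$ is therefore feasible for (6). Its objective $\sum_BH_B(v_B)$ is at most that of $\hat y$, by Step 3. So it equals $\hat y$, which proves (ii).

For (i), put $\tau=\tau(t(\tilde\eta),\tilde\eta)$, so that $\hat y_1=\tau_+$. By (5), the entry $u_s$ becomes $\min(u_s,\tau_+)_+=\min(u_s,\tau)_+$. By Lemma A.1, this is $T(\tilde\eta)$ for $s\le t(\tilde\eta)$ and $(u_s)_+$ otherwise. ∎

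**Proof of Proposition 3.1.** Both $a'$ and $b'$ sum to $\sigma$. The correction in (3) thus adds $a'_i$ to the sum of row $i$ and $b'_j$ to the sum of column $j$, so the resulting matrix lies in $\mathcal C_1$. The correction is a function of $i$ plus a function of $j$. It is therefore orthogonal to every matrix with zero row and column sums, that is, to every direction of the affine space $\mathcal C_1$. Hence (3) is the projection. ∎
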